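\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lcp}{\operatorname{lcp}}

\title{Learning-Augmented Skip Lists with Optimal Search Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given predicted query frequencies $p_1,\ldots,p_n$, Fu et al.\ construct a randomized skip list with expected search time $20+2\sum_i f_i\ell_i$, where $f$ is the true query distribution and $\ell_i=\min(\log\frac1{p_i},\log n)$. We remove the factor of two and determine the second-order term. We give a deterministic skip list with at most $2n$ nodes that finds every item $i$ within
\[\ell_i+\frac12\log\frac{1+\log n}{1+\log n-\ell_i}+17\]
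steps. For every value of the prediction, this is optimal up to an additive constant among linear-size skip lists whose worst-case search time is within a constant of the best possible. In particular, the optimal cost of uniform queries in linear space is $\log n+\frac12\log\log n\pm O(1)$. We find the optimal bound for every larger space budget, and we show that linear space forces a trade-off between consistency and robustness. Finally, we maintain our bound up to an additive constant under insertions and deletions in $O(\log^2 n)$ amortized time, or in $O(\log n)$ amortized time with $\frac12\log\log\log n$ additional steps per search.
\end{abstract}

\section{Introduction}
Query workloads are often predictable, and a data structure can use a forecast of the workload to answer popular queries sooner. This idea, promoted by \cite{KBCDP18}, has led to learning-augmented search trees \cite{LLW22} and skip lists \cite{FNSZZ24,ZKH24}. Such a structure should be \emph{consistent}, meaning fast when the forecast is right, and \emph{robust}, meaning not much slower than a classical structure when it is wrong. Since classical searches already take logarithmic time, much of the possible gain lies in constant factors.

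\textbf{Skip lists.}
A skip list \cite{Pugh90} is a stack of nested sorted lists, searched from the top by moving right and down. Promoting each item with probability $q$ gives about $\frac1q\log_{1/q}n$ steps per search. This is $2\log n$ for $q=\frac12$ and $1.88\log n$ for the best $q$; all logarithms are binary. Fu, Nguyen, Seo, Zesch and Zhou \cite{FNSZZ24} combine coin flips with forced promotions of items that are predicted to be popular. Their main theorem states that with probability $0.99$, the expected search time is at most
\begin{equation}\label{eq:fu}
20+2\sum_{i=1}^n f_i\ell_i,\qquad\text{where }\ell_i=\min\Big(\log\frac1{p_i},\log n\Big).
\end{equation}
Here $p_i$ and $f_i$ are the predicted and true frequencies of item $i$. The related bounds of \cite{BBG05,ZKH24,GSZ25} also lose a constant factor.

\textbf{The role of space.}
Binary search trees achieve depth $\ell_i+O(1)$ \cite{GM59,GILMN18}, and a tree can be turned into a skip list by placing each right child on its parent's level and each left child one level lower (cf.\ \cite{DJ07}). However, an item occupies every level below its highest one, so this turns a balanced tree into a skip list with $\Theta(n\log n)$ nodes. We ask what can be achieved with the usual $O(n)$ nodes.

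\subsection{Our Contributions}
We answer this question up to an additive constant. For a budget of $sn$ nodes, the answer is
\begin{equation}\label{eq:Phi}
\Phi_s(p_i)=\ell_i+\frac12\log\frac{s^2+\log n}{s^2+\log n-\ell_i}.
\end{equation}
Note that $\Phi_s(p_i)\le\ell_i+\frac12\log(1+\ell_i)\le2\ell_i$. The second term of $\Phi_s$ is $O(1)$ whenever $p_i\ge n^{-0.99}$, and it never exceeds $\frac12\log(1+\log n)$.

\textbf{Consistency and robustness.}
With $2n$ nodes, we find every item $i$ within $\Phi_1(p_i)+17$ steps (Theorem~\ref{thm:upper}). This is smaller than \eqref{eq:fu} for all $p$ and $f$, has leading constant one, and involves no randomness. If $p=f$, the expected search time is at most $H(f)+\frac12\log(1+H(f))+17$, where $H$ is the entropy. Whatever the predictions, no item needs more than $\log n+\frac12\log(1+\log n)+17$ steps. With $sn$ nodes, the bound improves to $\Phi_s(p_i)+O(1)$.

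\textbf{Optimality.}
Every skip list with $sn$ nodes needs $\Phi_s(0)-O(1)$ steps on uniform queries (Theorem~\ref{thm:lower}). Every such skip list whose worst case is $\Phi_s(0)+O(1)$ needs $\Phi_s(g/n)-O(1)$ steps on average when every $g$-th item is queried (Theorem~\ref{thm:tradeoff}). Thus the whole curve \eqref{eq:Phi} is optimal. For linear space, we also determine how much can be gained on these queries by allowing $r\le g$ additional steps in the worst case (Theorems~\ref{thm:tradeoff} and~\ref{thm:slack}).

\textbf{Implications to Zipfian distributions.}
For exponents below $1$, our expected search time is $\log n+\frac12\log\log n\pm O(1)$, which is optimal in linear space for every ordering of the items. For exponents at least $1$, it is at most $H(f)+O(1)$.

\textbf{Insertions and deletions.}
We maintain the bound $\Phi_1(p_i)+O(1)$ in $O(\log^2n)$ amortized time per update. Alternatively, updates take $O(\log n)$ amortized time and items with small predictions pay $\frac12\log\log\log n$ more steps (Theorem~\ref{thm:dynamic}).

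\textbf{Comparison to \cite{FNSZZ24}.}
We keep their data structure and search procedure, and change only the choice of heights. Our updates are more involved than theirs, and we do not consider KD trees. They also state that $H(f)$ is a lower bound for every skip list. This can fail by an additive $\Theta(\log\log n)$ when a search stops as soon as it sees its target (Appendix~\ref{app:lower}), so we prove our lower bounds directly.

\section{Learning-Augmented Skip Lists}\label{sec:static}
A skip list on the items $1<\cdots<n$ gives each item a height $h_i\ge1$. Level $h$ is the sorted list of items of height at least $h$, preceded by a head. The number of nodes is $\sum_ih_i$. A search starts at the head of the top level. In each \emph{step} it inspects the next node on its level. It stops if that node holds the target, moves right if the node is smaller than the target, and otherwise moves down. We write $T(i)$ for the number of steps taken to find $i$, and $\E_f[T]=\sum_if_iT(i)$.

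The predictions satisfy $p_i\ge0$ and $\sum_ip_i\le1$. For $x,s\ge1$, define
\[\phi_s(x)=\log x+\frac12\log\Big(1+\frac{\log x}{s^2}\Big),\qquad\phi=\phi_1,\qquad x_i=\max(1,np_i).\]
Then $\Phi_s(p_i)=\phi_s(n)-\phi_s(x_i)$. We have $\phi_s(xy)\le\phi_s(x)+\phi_s(y)$, and changing $x$ or $s$ by a constant factor changes $\phi_s(x)$ by $O(1)$. Hidden constants are absolute, except that they may depend on the exponent in Corollary~\ref{cor:zipf}.

We describe searches by words over $\{D,R\}$, for down and right, ordered lexicographically with $D<R$. We write $|v|_D$ and $|v|_R$ for the letter counts of $v$, and $\lcp$ for the longest common prefix. A word \emph{extends} $v$ if it has $v$ as a prefix. Let $W_{a,b}$ be the set of words with exactly $a$ letters $D$ and $b$ letters $R$.

To save space, most searches should end near the bottom level, so they should all make about the same number of down moves. We therefore use only words of $W_{L,L}$. Algorithm~\ref{alg:main} labels the gaps between items with such words, spaced according to the predictions, and reads the height of each item off its two adjacent labels.

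\begin{algorithm}[!htb]
\caption{Learning-augmented skip list with at most $2n$ nodes}\label{alg:main}
\begin{algorithmic}[1]
\State Let $L\ge0$ be least with $K:=\binom{2L}{L}>n/8$, and list $W_{L,L}$ as $z_0<\cdots<z_{K-1}$
\State $X_0\gets0$ and $u_0\gets z_0$
\For{$i=1,\ldots,n$}
\State $X_i\gets X_{i-1}+\max(1,np_i)$ and $u_i\gets z_{\lfloor X_i/16\rfloor}$
\State $h_i\gets1+L-|\lcp(u_{i-1},u_i)|_D$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $p$ be any vector of predictions.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} runs in $O(n)$ time and builds a skip list with at most $2n$ nodes in which $T(i)\le\Phi_1(p_i)+17$ for all $i$.
\item[(b)] For every $s\ge2$, there is a skip list with at most $sn$ nodes in which $T(i)\le\Phi_s(p_i)+O(1)$ for all $i$.
\end{enumerate}
\end{theorem}
The proof shows that the search for an item takes about as many steps as the common prefix of its two labels has letters. We need $2L\approx\phi(n)$, and labels that are $x$ positions apart must already differ about $\phi(x)$ letters before their end. For part (b), we let the number of letters $D$ range over $\Theta(s)$ values.

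We next show that the second-order term is necessary, even with perfect predictions.
\begin{theorem}\label{thm:lower}
Let $s\ge1$. For every skip list with at most $sn$ nodes and every distribution $f$,
\[\E_f[T]\ge\phi_s(n)-4\big(\log n-H(f)\big)-O(1).\]
\end{theorem}
Since $\phi_s(n)$ is convex and decreasing in $s$, this also holds for randomized constructions with expected size at most $sn$. In particular, search time $\log n+O(1)$ on uniform queries requires $\Omega(n\sqrt{\log n})$ nodes, and by Theorem~\ref{thm:upper} this many suffice.

Theorem~\ref{thm:lower} shows that $\phi_s(n)$ is the best possible robustness, up to an additive constant. The next theorem limits the consistency of any skip list that comes within $r$ steps of it.
\begin{theorem}\label{thm:tradeoff}
Let $r,s\ge1$ and $g\in[n]$, and let $f$ be uniform on the multiples of $g$. Every skip list with at most $sn$ nodes and $\max_iT(i)\le\phi_s(n)+r$ satisfies
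\[\E_f[T]\ge\log\frac ng+\frac12\log\Big(1+\frac{\log n}{s^2+r(r+\log g)}\Big)-O(1).\]
In particular, $\E_f[T]\ge\Phi_s(g/n)-\log r-O(1)$.
\end{theorem}
The obstacle comes from the items that are never queried. They must be short to save space, and they must be found quickly for robustness. This confines the searches for their popular neighbors to a narrow band of levels. In linear space, the dependence on $r$ is tight for $r\le g$.
\begin{theorem}\label{thm:slack}
For all integers $1\le r\le g\le n$ and all $p$, there is a skip list with $O(n)$ nodes and $\max_iT(i)\le\phi(n)+20r+O(1)$ in which every item with $p_i\ge g/n$ satisfies
\[T(i)\le\log\frac1{p_i}+\frac12\log\Big(1+\frac{\log n}{r(r+\log g)}\Big)+O(1).\]
\end{theorem}
For example, take $g=\lceil\sqrt{\log n}\rceil$ in Theorem~\ref{thm:tradeoff}. To reach $H(f)+O(1)$ in linear space, it is necessary and sufficient to add $\Theta(\sqrt{\log n})$ steps to the worst case.

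We close with the consequences for Zipfian queries and for the noisy oracles of \cite{FNSZZ24}.
\begin{corollary}\label{cor:zipf}
Fix $\gamma>0$. Suppose the $j$-th largest frequency is proportional to $j^{-\gamma}$, the items are in any order, and $p=f$. If $\gamma\ge1$, Algorithm~\ref{alg:main} achieves $\E_f[T]\le H(f)+O(1)$. If $\gamma<1$, it achieves $\E_f[T]\le\phi(n)+17$, while every skip list with $O(n)$ nodes has $\E_f[T]\ge\phi(n)-O(1)$.
\end{corollary}
\begin{lemma}\label{lem:noisy}
If $p_i\ge\alpha f_i-\beta$ with $0<\alpha\le1$ and $\beta\le\frac1n$, then $\Phi_s(p_i)\le\Phi_s(f_i)+\phi(2/\alpha)$.
\end{lemma}

\section{Dynamic Learning-Augmented Skip Lists}\label{sec:dynamic}
We now let items be inserted and deleted, and $n$ denotes the current number of items. As in \cite{FNSZZ24}, the oracle is fixed: it assigns each key of the universe a prediction, and these sum to at most $1$. We only read the prediction of a key when that key is inserted.

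\begin{theorem}\label{thm:dynamic}
A skip list can be maintained deterministically under insertions and deletions, in $O(n)$ words of space, with either of the following guarantees.
\begin{enumerate}
\item[(a)] Updates take $O(\log^2n)$ amortized time, and $T(i)\le\Phi_1(p_i)+O(1)$ for all $i$ at all times.
\item[(b)] Updates take $O(\log n)$ amortized time. The bound in (a) holds for all items with $np_i\ge\log^3n$, and it holds with an additional $\frac12\log\log\log n$ for the other items.
\end{enumerate}
\end{theorem}
We keep the labels sorted using a sparse table \cite{IKR81}, which relabels one contiguous window at a time. The difficulty is that some windows of $W_{L,L}$ consist mostly of tall items, which are expensive to rebuild. We show that a quarter of $W_{L,L}$ can be retained so that every window is cheap. For part (b), we move the labels in buckets of size $\Theta(\log n)$. We leave open whether the search time of (a) can be combined with the update time of (b).

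\appendix
\section{Additional Related Works}
Biased skip lists \cite{BBG05} find an item of relative weight $p_i$ in $O(1+\log\frac1{p_i})$ steps. Zeynali et al.\ \cite{ZKH24} obtain consistency and robustness up to constant factors, and Goyal et al.\ \cite{GSZ25} obtain robustness for any biased structure by raising small weights to $\Theta(1/n)$, as we do. Mart\'inez and Roura \cite{MR95} compute an optimal static skip list for given frequencies by dynamic programming, and give faster, nearly optimal constructions. To our knowledge, the optimal search time under a bound on the number of nodes was not known, even for uniform queries.

Two lines of work come close to leading constant one in other models. Barba and Morin \cite{BM14} modify the search to make one comparison per level, and obtain $\log_{2-\varepsilon}n+O(1)$ comparisons, but their search may make two pointer moves per comparison. Our lower bounds concern pointer moves and do not apply to their count. Lerner \cite{Ler26} obtains $(1+o(1))\log n$ hops in an unweighted linked structure that is not a skip list.

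Several of our tools are classical. Assigning codewords by cumulative weight is due to Gilbert and Moore \cite{GM59}. Golin et al.\ \cite{GILMN18} maintain search trees of depth $\ell_i+O(1)$ by representing weights as unit tokens and grouping them into buckets, following \cite{AL90}, and we use both ideas. The correspondence between trees and skip lists appears in \cite{DJ07,TLT21}. The tree of all words in $W_{a,b}$ is the binomial tree familiar from the egg-dropping problem, see \cite{BB82}. There the number of outcomes of one kind is limited in advance and every search must reach a leaf. Here a search may stop on any level, and only the total space is limited.

\section{Missing Proofs from Section~\ref{sec:static}}
We use the standard estimates $\binom kj\le2^k/\sqrt{k+1}$ and, for $L\ge1$, $\binom{2L}L\ge4^L/(2\sqrt L)$. Together with $\binom{2L}{L}\ge2^L$, the latter gives
\begin{equation}\label{eq:central}
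2L\le\phi\Big(\tbinom{2L}{L}\Big)+1.
\end{equation}

\subsection{Search Time}
We first show how labels define a skip list.
\begin{lemma}\label{lem:labels}
Let $u_0<\cdots<u_n$ be words of equal length, each with at most $L$ letters $D$. Let $v_i=\lcp(u_{i-1},u_i)$ and $h_i=L-|v_i|_D$. Then $h_i\ge1$, the words $v_i$ are distinct, and $T(i)\le|v_i|+1$. A search for a key between items $i$ and $i+1$ makes at most $|u_i|_R$ right moves.
\end{lemma}
\begin{proof}
The word $u_{i-1}$ extends $v_iD$, and $u_i$ extends $v_iR$. Hence $h_i\ge1$. The $v_i$ are distinct because a sorted sequence passes from extensions of $vD$ to extensions of $vR$ at most once.

Call $j\le i$ \emph{visible} from $i$ if $h_j\ge h_k$ for all $j<k\le i$. A search for $i$, or for a key between $i$ and $i+1$, moves right only onto items visible from $i$. Indeed, a taller item $k\in(j,i]$ would be reached or passed on a level above $h_j$.

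If $j$ is visible from $i$, then all of $u_j,\ldots,u_i$ extend $v_jR$. Otherwise, let $u_k$ be the first that does not, so $k>j$. Then $v_kD$ is a prefix of $v_jR$, hence of $v_j$, and so $h_k>h_j$, a contradiction. Thus the visible items correspond to distinct letters $R$ of $u_i$, and those with $j<i$ correspond to distinct letters $R$ of $v_i$. The search for $i$ therefore makes at most $|v_i|_R$ right moves, at most $L-h_i=|v_i|_D$ down moves, and one final step.
\end{proof}

We next bound the time and space for labels with fixed letter counts.
\begin{lemma}\label{lem:count}
(i) If at least $x\ge1$ words of $W_{a,b}$ extend $v$, then $|v|\le a+b-\phi(x)$.
(ii) If $a\le b$ and the labels lie in $W_{a,b}$, then Lemma~\ref{lem:labels} with $L=a$ gives at most $2\binom{a+b}a$ nodes.
\end{lemma}
\begin{proof}
For (i), let $k=a+b-|v|$, so that $x\le2^k/\sqrt{k+1}$. Then $k\ge\log x$, and hence $k\ge\log x+\frac12\log(k+1)\ge\phi(x)$.

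For (ii), if $h_i\ge h$, then $v_i$ has at most $a-h$ letters $D$ and at most $b-1$ letters $R$. There are $\binom{a-h+1+b}{b}-1$ such words. Summing over $1\le h\le a$ gives at most $\binom{a+b+1}{b+1}\le2\binom{a+b}a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
The labels are well defined because $X_n\le2n<16K$. If $n<8$, then all heights are $1$ and the claim is trivial. Otherwise $L\ge1$, and minimality of $L$ gives $K\le4\binom{2L-2}{L-1}\le n/2$. By \eqref{eq:central}, $2L\le\phi(n)$.

Call $i$ \emph{promoted} if $u_{i-1}\ne u_i$. The other items have height $1$. The levels above the first form the skip list of Lemma~\ref{lem:labels} on the promoted items. By Lemma~\ref{lem:count}(ii), there are at most $n+2K\le2n$ nodes.

Suppose $i$ is promoted. The number of words of $W_{L,L}$ in $[u_{i-1},u_i]$ is $c=\lfloor X_i/16\rfloor-\lfloor X_{i-1}/16\rfloor+1>x_i/16$, and all of them extend $\lcp(u_{i-1},u_i)$. Since $\phi(x_i)\le\phi(c)+\phi(16)\le\phi(c)+6$, Lemmas~\ref{lem:labels} and~\ref{lem:count}(i) give
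\[T(i)\le2L-\phi(c)+1\le\phi(n)-\phi(x_i)+7.\]

Suppose $i$ is not promoted, and let $j$ be the last promoted item before $i$, or $0$ if there is none. The search reaches $j$ on the bottom level after at most $L$ down moves and $L$ right moves, and then takes $i-j$ further steps. Since $u_j=u_i$, we have $16>X_i-X_j\ge(i-j-1)+x_i$. Thus $T(i)\le\phi(n)+17-x_i$. It remains to note that $\phi(x)\le x$. Indeed, two applications of $\log y\le y-0.9$ give $\phi(x)\le\frac32\log x+0.05$ and $\frac32\log x=\frac32\log\frac{2x}3+\frac32\log\frac32\le x-0.4$.

Finally, each label fits in $O(1)$ machine words. With lookup tables, the next word of $W_{L,L}$ and the value $|\lcp(u,u')|_D$ can each be computed in $O(1)$ time.
\end{proof}

For larger budgets, we allow $\tau$ different values for the number of letters $D$.
\begin{lemma}\label{lem:window}
For integers $\tau\ge1$ and $N\ge2$, there are $L$, $m\le\phi_\tau(N)+O(1)$, and a set $W$ of at least $N$ words of length $m$, each with between $L-\tau+1$ and $L$ letters $D$, with the following properties.
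(i) If at least $x\ge1$ words of $W$ extend $v$, then $|v|\le m-\phi_\tau(x)+\frac12$.
(ii) For labels in $W$, Lemma~\ref{lem:labels} gives $O(\tau N)$ nodes.
\end{lemma}
\begin{proof}
Let $G(k)=2^k\min(1,\tau/\sqrt{k+1})$. Any $\tau$ binomial coefficients of order $k$ sum to at most $G(k)$. The $\tau$ central ones sum to $\Omega(G(k))$, because $\Omega(\sqrt{k+1})$ central coefficients are each $\Omega(2^k/\sqrt{k+1})$.

For a large constant $C$, let $m$ be the least integer with $m\ge\phi_\tau(N)+C$ and $m\equiv\tau-1\pmod2$. Since $\log N\le m\le2\log N+C+2$, we have $2^CN/\sqrt{C+4}\le G(m)\le2^{C+3}N$. Let $L=(m+\tau-1)/2$, and let $W$ consist of the words of length $m$ with at most $L$ copies of each letter. Then $|W|$ is the sum of the $\tau$ central coefficients of order $m$, so $|W|\ge N$ if $C$ is large enough.

For (i), let $k=m-|v|$, so that $x\le G(k)$. Then $k\ge\log x$, and hence $k\ge\log x+\frac12\log\max(1,\frac{\log x}{\tau^2})\ge\phi_\tau(x)-\frac12$.

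For (ii), each $v_i$ has fewer than $L$ copies of each letter. If $|v_i|=m-k$, then $|v_i|_D>m-k-L$, so $1\le h_i\le\tau+k$. Hence $|v_i|_D$ takes at most $\tau+k\le\tau(k+1)$ values. Using $m+1\le(k+1)(m-k+1)$, the number of $v_i$ of this length is at most $(k+1)G(m-k)\le(k+1)^{3/2}2^{-k}G(m)$. The total height is thus at most $\tau G(m)\sum_k(k+1)^{5/2}2^{-k}=O(\tau N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Apply Lemma~\ref{lem:window} with $N=2n+1$, and list $W$ as $z_0<z_1<\cdots$. Let $w_i=\lceil x_i\rceil\le1+np_i$ and $u_i=z_{w_1+\cdots+w_i}$. At least $x_i$ words of $W$ extend $v_i$, so $T(i)\le\phi_\tau(n)-\phi_\tau(x_i)+O(1)$. There are at most $C'\tau n$ nodes for a constant $C'$. If $s\ge C'$, take $\tau=\lfloor s/C'\rfloor$. Otherwise use part (a).
\end{proof}

\subsection{Optimality}\label{app:lower}
We first explain why entropy is not a lower bound. Apply Lemma~\ref{lem:labels} to all words of length $L$, so that the $v_i$ are all the words of length less than $L$. Let $f$ choose a uniform length and then a uniform word of that length. Then $H(f)=\log L+\frac{L-1}2$, whereas $\E_f[T]\le\frac{L+1}2$. The reason is that search paths do not form a prefix code.

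Now fix any skip list with $L$ levels and at most $sn$ nodes. Let $\pi_i$ be the word of moves made by the search for $i$. We use three facts.
\begin{enumerate}
\item[(F1)] The words $\pi_i$ are distinct, $|\pi_i|=T(i)-1$, and $|\pi_i|_D=L-h_i$.
\item[(F2)] The items whose paths extend a given word are consecutive, since each move says that the target is smaller, or larger, than some key determined by the earlier moves.
\item[(F3)] The number of words of length less than $t$ with exactly $e$ letters $D$ is $\binom t{e+1}\le2^t/\sqrt{t+1}$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an integer $0\le t\le\phi_s(n)$, let $y=\phi_s(n)-t$, and let $A(t)$ be the number of items with $T(i)\le t$. We claim that $A(t)=O(n2^{-y/3})$. If $s^2\ge\log n$, then $A(t)\le2^t\le\sqrt2\,n2^{-y}$. Otherwise, since $\log n\le t+y\le(t+1)(y+1)$,
\[\frac{2^t}{\sqrt{t+1}}\le\frac{n2^{-y}\sqrt{2\log n}}{s\sqrt{t+1}}\le\frac ns\,2^{-y}\sqrt{2(y+1)}.\]
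Let $\eta=s2^{y/2}$. At most $sn/\eta$ items are taller than $\eta$. By (F1) and (F3), at most $\eta2^t/\sqrt{t+1}$ of the other items have $T(i)\le t$. Thus $A(t)\le n2^{-y/2}(1+\sqrt{2(y+1)})$, which proves the claim.

It follows that $Z=\frac1n\sum_i2^{(\phi_s(n)-T(i))/4}=O(1)$. By Jensen's inequality,
\[\frac{\phi_s(n)-\E_f[T]}4-\log n+H(f)=\sum_{i:f_i>0}f_i\log\frac{2^{(\phi_s(n)-T(i))/4}}{nf_i}\le\log Z=O(1).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $Q=\sqrt{s^2+r(r+\log g)}$ and $t_0=\log\frac ng+\frac12\log(1+\frac{\log n}{Q^2})$, so that $t_0\le\phi_s(n)$. For an integer $0\le t\le t_0$, let $y=t_0-t$, and let $A(t)$ now count the multiples of $g$ with $T(i)\le t$. We show that
\begin{equation}\label{eq:tail}
A(t)=O\big(2^{-y/3}\,n/g\big).
\end{equation}
There are at least $n/(2g)$ multiples of $g$, so summing over $t$ gives $\E_f[T]\ge t_0-O(1)$. The last statement of the theorem then follows from $s^2\le Q^2\le2r^2(s^2+\log g)$.

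If $Q^2\ge\frac12\log n$, then $A(t)\le2^t\le\sqrt3\cdot2^{-y}n/g$, and we are done. Otherwise $\log g<\frac12\log n$, so $Q^2+\log n\le\frac32\log n\le3t_0\le3(t+1)(y+1)$. Therefore
\begin{equation}\label{eq:P}
P:=\frac{2^t}{\sqrt{t+1}}\le\frac n{gQ}\,2^{-y}\sqrt{3(y+1)}.
\end{equation}
Let $k=\lfloor\phi_s(n)+r\rfloor-t\ge1$, so that every path has length less than $t+k$. Since $Q\ge s$,
\begin{equation}\label{eq:k}
2^k\le2^{\phi_s(n)-t_0+r+y}\le\frac{gQ}s\,2^{r+y}.
\end{equation}
Also $Q/s\le1+r+\log g\le2^{r+\log g}$, so $k\le2(r+\log g)+y$. Hence $\Delta:=\sqrt{k(r+y)}$ satisfies $\Delta\le\sqrt2\,Q(y+1)$.

Call an item \emph{low} if its height is at most $\eta=s2^{y/2}$. A \emph{block} consists of $g$ consecutive items ending in a multiple of $g$. It is \emph{fast} if its last item has $T(i)\le t$, so there are $A(t)$ fast blocks. By the space bound, at most $2sn/(\eta g)=2\cdot2^{-y/2}n/g$ blocks contain fewer than $g/2$ low items.

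We count the low items in fast blocks in three groups. If $|\pi_i|\ge t$, write $\pi_i=\sigma\sigma'$ with $|\sigma|=t$ and $|\sigma'|<k$. Call $\sigma'$ \emph{typical} if $\big||\sigma'|_D+1-k/2\big|\le\Delta$.
\begin{enumerate}
\item \emph{Items with $|\pi_i|<t$.} By (F1) and (F3), there are at most $\eta P$ of these.
\item \emph{Items with $\sigma'$ atypical.} By (F3), Hoeffding's inequality and \eqref{eq:k}, the number of atypical words is at most $2\cdot2^ke^{-2\Delta^2/k}\le2gQ/s$. Given $\sigma'$, the number $|\sigma|_D=L-h_i-|\sigma'|_D$ takes at most $\eta$ values, each shared by at most $P$ words $\sigma$. So there are at most $2gQ\eta P/s$ such items.
\item \emph{Items with $\sigma'$ typical.} Now $|\sigma|_D$ takes at most $\eta+2\Delta$ values in total, so there are at most $(\eta+2\Delta)P$ possible words $\sigma$. By (F2), the items whose paths extend $\sigma$ form an interval. This interval contains no item with $T(i)\le t$, so it meets at most one fast block. Hence there are at most $g(\eta+2\Delta)P$ such items.
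\end{enumerate}
Each group has size $O(gQ2^{y/2}P)$. So $O(Q2^{y/2}P)$ fast blocks contain at least $g/2$ low items. By \eqref{eq:P}, this is $O(2^{-y/2}\sqrt{y+1}\,n/g)$, which proves \eqref{eq:tail}.
\end{proof}

To match this bound, we let the searches for popular items spread over a band of $\tau$ levels, and we use the additional $O(r)$ steps to bring the other searches back to the bottom.
\begin{proof}[Proof of Theorem~\ref{thm:slack}]
Let $\tau=\lceil\sqrt{r(r+\log g)}\rceil$, and let $k$ be the least even integer with $k\ge\phi(g)+20r$. Then
\[\tau\le\tfrac18(r+\log g)+2r+1\le k/4,\qquad\tau^2\le4rk,\qquad k\le22r(1+\log g).\]
Since $1-z\ge4^{-z}$ on $[0,\frac12]$, for $0\le j\le\tau$ we have
\begin{equation}\label{eq:enough}
\binom k{k/2-j}\ge\binom k{k/2}\Big(1-\frac{2j}k\Big)^j\ge\frac{2^{k-16r}}{\sqrt{2k}}\ge\frac{16^rg}{\sqrt{44r}}\ge g.
\end{equation}

\emph{Mark} the multiples of $g$ and the items with $p_i\ge g/n$. There are at most $2n/g$ marked items, and they cut the $n+1$ gaps into runs of at most $g$ gaps. Give each marked item the weight $w_i=\max(1,\lceil np_i/g\rceil)$. These weights sum to at most $3n/g$. Take $W,L,m$ from Lemma~\ref{lem:window} with $N=\lfloor3n/g\rfloor+1$. Assign the first word of $W$ to the first run, and advance $w_i$ positions in $W$ at each marked item $i$.

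Consider a run whose word has $L-j$ letters $D$, where $0\le j<\tau$, and let $a=k/2-\tau+j$. By \eqref{eq:enough}, $W_{a,k-a}$ contains at least $\binom ka/(2g)$ disjoint groups of $g$ consecutive words. By Lemma~\ref{lem:count}(ii), applied with all of $W_{a,k-a}$ as labels, some group defines a skip list with at most $4g$ nodes. Label the gaps of the run by appending the first words of this group, in order, to the word of the run. All labels now have length $m+k$ and exactly $L+k/2-\tau$ letters $D$. Apply Lemma~\ref{lem:labels} with this number of levels.

The unmarked items of each run have total height at most $4g$. By Lemma~\ref{lem:window}(ii), the marked items have total height $O((k+\tau)n/g)$. Since $r\le g$, we have $k=O(g)$, so there are $O(n)$ nodes.

We have $m\le\log\frac ng+\frac12\log(1+\frac{\log n}{\tau^2})+O(1)$. If $p_i\ge g/n$, then Lemma~\ref{lem:window}(i) gives $T(i)\le m-\log w_i+O(1)$, which implies the claimed bound. Finally, $\tau^2\ge1+\log g$ implies $(1+\frac{\log n}{\tau^2})(1+\log g)\le1+2\log n$. So every item has $T(i)\le m+k\le\phi(n)+20r+O(1)$.
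\end{proof}

\subsection{Zipfian Distribution}
\begin{proof}[Proof of Corollary~\ref{cor:zipf}]
Index the items by rank, so that $f_j=j^{-\gamma}/Z$ for a normalizing factor $Z$. Note that $\sum_jf_j\ell_j\le H(f)$. If $\gamma>1$, then $Z\ge1$ is bounded and $\sum_jj^{-\gamma}\log j$ converges. Thus $H(f)=O(1)$ and $\E_f[T]\le2H(f)+17=O(1)$.

If $\gamma=1$, then $Z=\Theta(\log n)$. The items with $x_j=1$ have total frequency $O(\log\log n/\log n)$. For each integer $k\ge0$, the items with $k<\log x_j\le k+1$ have total frequency $O(1/\log n)$. So the expectation of the second term of \eqref{eq:Phi} is
\[O\Big(\frac{(\log\log n)^2}{\log n}\Big)+O\Big(\frac1{\log n}\Big)\sum_{0\le k\le\log n}\log\frac{1+\log n}{1+k}=O(1).\]

If $\gamma<1$, then $Z\ge n^{1-\gamma}$, so $nf_j\le(n/j)^\gamma$. Hence
\[\log n-H(f)=\sum_jf_j\log(nf_j)\le\int_0^1z^{-\gamma}\log\frac1z\,dz=O(1),\]
and the claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
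\end{proof}

\subsection{Noisy Robustness}
\begin{proof}[Proof of Lemma~\ref{lem:noisy}]
We have $2x_i\ge np_i+1\ge\alpha nf_i$, so $\max(1,nf_i)\le2x_i/\alpha$. Therefore $\phi_s(\max(1,nf_i))\le\phi_s(x_i)+\phi(2/\alpha)$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:dynamic}}
We use the following result.
\begin{theorem}[Sparse tables \cite{IKR81}]\label{thm:ikr}
An ordered list can be kept in order in an array of $O(N)$ cells under $N$ insertions. Each insertion rearranges one contiguous window of cells, in time proportional to its length, and the total length of these windows is $O(N\log^2N)$.
\end{theorem}

We first select words for which every window is cheap to rebuild. Let $W^*_L$ be the set of words in $W_{L,L}$ in which every suffix $\sigma$ has $|\sigma|_D\le2|\sigma|_R$.
\begin{lemma}\label{lem:ballot}
(i) $|W^*_L|\ge\frac14\binom{2L}L$.
(ii) If the labels lie among $\lambda$ consecutive words of $W_L^*$, then Lemma~\ref{lem:labels} gives $O(\lambda+L^2)$ nodes.
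\end{lemma}
\begin{proof}
For (i), we use the cycle lemma argument of \cite{DM47}. Read a word of $W_{L,L}$ backwards and cyclically, scoring $+2$ for $R$ and $-1$ for $D$. The partial sums satisfy $S_{j+2L}=S_j+L$, so $\mu_j=\min_{j'\ge j}S_{j'}$ grows by $L$ in each period. If $\mu_{j+1}>\mu_j$, then $\mu_j=S_j$ and $\mu_{j+1}\le S_{j+1}\le\mu_j+2$. Hence at least $L/2$ of the $2L$ positions have $\mu_j=S_j$, and each of them gives a rotation of the word that lies in $W_L^*$. Averaging over $W_{L,L}$ proves (i).

For (ii), let $v=v_i$ have height $a=L-|v|_D\ge1$, and let $b=L-|v|_R$. Since a word of $W_L^*$ extends $vR$, we have $a\le2(b-1)$, so $b\ge e+1$ for $e=\lfloor a/2\rfloor$. Consider the $2^e$ words
\[v\,D^{a-e}\,y_1\cdots y_e\,R^{b-e},\qquad y_1,\ldots,y_e\in\{DR,RD\}.\]
They all lie in $W_L^*$. Indeed, a suffix starting after $D^{a-e}$ has no more letters $D$ than $R$. A suffix starting within $D^{a-e}$ has at most $a$ letters $D$ and exactly $b$ letters $R$. A suffix starting within $v$ has the same letter counts as the corresponding suffix of $u_i$.

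So the extensions of $v_iD$ form an interval of at least $2^{\lfloor a/2\rfloor}$ words of $W_L^*$, and this interval contains $u_{i-1}$. For distinct items of height $a$ these intervals are disjoint, since the words $v_iD$ are distinct, end in $D$, and have equally many letters $D$. Thus at most $2+\lambda2^{-\lfloor a/2\rfloor}$ items have height $a$. Multiplying by $a$ and summing over $a\le L$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
Sets of constant size are kept in a plain list. Otherwise we work in phases. A phase that starts with $n_0$ items lasts for $\lceil n_0/2\rceil$ updates, so $n=\Theta(n_0)$ throughout. It begins by inserting these $n_0$ items into an empty structure. Let $B=1$ for part (a) and $B=\lceil\log n_0\rceil$ for part (b).

\textbf{Tokens and labels.}
The first time a key $i$ is inserted during a phase, it receives $w_i=\max(1,\lceil n_0p_i\rceil)$ \emph{tokens}. They stay until the end of the phase, even if $i$ is deleted, and they are reused if $i$ returns. At most $2n_0$ keys appear in a phase and their predictions sum to at most $1$, so at most $3n_0$ tokens are created. The tokens are sorted by key and preceded by one dummy token. An auxiliary balanced tree locates the tokens of each key.

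The tokens are partitioned into \emph{buckets} of consecutive tokens. There is initially one bucket, and a bucket that reaches $2B$ tokens is split in half. The buckets are stored by Theorem~\ref{thm:ikr} in an array of $M=\Theta(n_0/B)$ cells. Let $L_1$ be least with $\frac14\binom{2L_1}{L_1}\ge M$, and let $L_2$ be least with $\binom{2L_2}{L_2}\ge2B$. The $j$-th token of the bucket in cell $c$ gets the $c$-th word of $W^*_{L_1}$ followed by the $j$-th word of $W_{L_2,L_2}$. These words increase along the token list and lie in $W_{L,L}$, where $L=L_1+L_2$. Each token stores its bucket and rank, and each bucket stores its cell, so the word of a token is available in $O(1)$ time.

Let $u_0$ be the word of the dummy, and let $u_i$ be the word of the last token of the $i$-th current item. We maintain the skip list that Lemma~\ref{lem:labels} defines from these labels. Call item $i$ \emph{inner} if $u_{i-1}$ and $u_i$ come from the same bucket, and \emph{crossing} otherwise. An inner item has height at most $L_2$, and its height does not depend on the cell of its bucket. The crossing items are exactly those on level $L_2+1$. The levels above $L_2$ form the skip list defined on the crossing items by the first parts of the labels.

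\textbf{Space.}
By Lemma~\ref{lem:count}(ii), the inner items of each bucket have total height $O(B)$. There are at most $M$ crossing items, with total height $L_2M+O(M)$. Since $L_2=O(B)$, there are $O(n)$ nodes. The auxiliary structures also take $O(n)$ words.

\textbf{Search time.}
By \eqref{eq:central}, $2L_1\le\phi(n)-\log B+O(1)$ and $2L_2\le\phi(B)+O(1)$. The words of all tokens of item $i$ lie in $(u_{i-1},u_i]$, so they extend $v_i$. Lemmas~\ref{lem:labels} and~\ref{lem:count}(i) give
\[T(i)\le2L-\phi(w_i)+1\le\Phi_1(p_i)+\tfrac12\log(1+\log B)+O(1).\]
This proves the bound in (a) and the general bound in (b). If $np_i\ge\log^3n$ in (b) and $n$ is large, then $w_i\ge4B^2$. The tokens of $i$ then occupy at least $w_i/(2B)\ge\sqrt{w_i}\ge2$ buckets, and the words of all their cells extend $v_i$. Since $\phi(w_i/(2B))\ge\phi(w_i)-\log B-\frac32$, we obtain
\[T(i)\le2L_1-\phi\big(w_i/(2B)\big)+1\le\Phi_1(p_i)+O(1).\]

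\textbf{Update time.}
Suppose we must replace the nodes in an interval of keys, on all levels above a given one. A search for the left end of the interval finds the predecessor on every level, in $O(L)=O(\log n)$ time by Lemma~\ref{lem:labels}. The replacement then takes time proportional to the number of nodes removed and added. We apply this after each of the following three kinds of change.
\begin{enumerate}
\item \emph{An item whose tokens are present is inserted or deleted.} One label is added or removed, so only this item and its successor are affected. This takes $O(\log n)$ time.
\item \emph{A token is added to a bucket, or half of a bucket is moved into an adjacent empty bucket.} Only the items with a label in these one or two buckets are affected. They are consecutive and at most three of them are crossing. The inner ones have total height $O(B)$, both before and after the change. This takes $O(B+\log n)=O(\log n)$ time.
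\item \emph{An empty bucket is inserted into the array in preparation for a split, which rearranges a window of $\lambda$ cells.} Inner items keep their heights and crossing items remain crossing, so only the levels above $L_2$ change. The affected items are consecutive on level $L_2+1$, and all but two of them have both labels in the window. By Lemma~\ref{lem:ballot}(ii), they have $O(\lambda+\log^2n)$ nodes above level $L_2$, both before and after the change. This takes $O(\lambda+\log^2n)$ time.
\end{enumerate}
A new key is inserted by adding its tokens one at a time and then making a change of the first kind. A phase has $O(n_0)$ changes of the first two kinds and $O(n_0/B)$ of the third. By Theorem~\ref{thm:ikr}, its total time is $O(n_0\log n_0+(n_0/B)\log^2n_0)$. We charge this to the $\Omega(n_0)$ updates of the preceding phase. The amortized time is $O(\log^2n)$ for $B=1$ and $O(\log n)$ for $B=\lceil\log n_0\rceil$.
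\end{proof}

\end{document}
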